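# The Cost of Exact Risk-Consistent Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk-consistent estimator for multiclass learning from label proportions weights each candidate label by its posterior probability given the class counts of the bag. With \(K\) instances and \(C\) classes there are \(\Theta(K^{C-1})\) count vectors, and for large bags the weights are therefore replaced by heuristics. We ask whether this exponent is intrinsic. Standard techniques compute all weights exactly with \(\tilde O(K^{C-1})\) arithmetic operations, or in time \(\tilde O(K^C)\). We prove that both exponents are optimal for every fixed \(C\ge2\), unless satisfiability with clauses of unrestricted width can be decided exponentially faster than by exhaustive search. The time bound holds for a single weight, equal class proportions, and nearly uniform predictions. It also shows, under the same assumption, that Barvinok's algorithm for low-rank permanents has the optimal exponent.

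## 1. Introduction

Weakly supervised learning uses labels that are cheaper or less sensitive than ordinary ones. In learning from label proportions (LLP), instances arrive in bags, and only the class counts of each bag are observed.

For the multiclass problem, Kobayashi et al. (2022) rewrote the supervised risk as an expectation over bags. Their risk-consistent (RC) estimator multiplies the loss of each instance and label by a *label weight*, the posterior probability of that label given the whole bag. They identified the \(O(K^{C-1})\) label combinations as an obstacle and introduced an approximation to avoid it. Their experiments with exact weights stop at \(K=8\).

The number of combinations alone does not show that the computation is expensive. A bag has only one observed count vector, and a weight is a ratio of just two polynomial coefficients. The input and this ratio both have \(\tilde O(K)\) bits. It is therefore natural to ask whether one weight can be computed substantially faster than the probabilities of all count vectors.

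In this study, we give a conditional negative answer with matching exponents. We construct a bag whose weights, reduced modulo a suitable prime, reveal a solution of a given constraint satisfaction problem. The classes supply \(C-1\) coordinates of the search space, and the choice of the prime supplies one more.

Our contributions are as follows:

- We prove that computing one weight in time \(O(K^\gamma)\) decides satisfiability on \(v\) variables in time \(2^{(\gamma/C+o(1))v}\), even with \(2^{v/\log^2v}\) clauses of arbitrary width. We prove a corresponding statement for cliques in hypergraphs. These reductions are unconditional.
- We deduce tight conditional bounds for the RC weights, the RC risk, the bag likelihood, and permanents of rank \(C\). To our knowledge, no superlinear lower bound, even a conditional one, was known for these problems at any fixed \(C\).

## 2. Formulations and Related Studies

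We write \([U]=\{1,\dots,U\}\). Unless stated otherwise, \(C\ge2\) is fixed and constants may depend on it. The notation \(\tilde O\) hides polylogarithmic factors. Time is measured on a random-access machine with words of logarithmic length. Algorithms may be randomized, with error probability at most \(1/3\).

### 2.1. Risk-Consistent Label Weights

A bag is described by class counts \(n=(n_1,\dots,n_C)\) with sum \(K\), and by integer model scores \(a_{kc}\in[K^4]\). Instance \(k\) has label \(c\) with probability \(P_{kc}=a_{kc}/\sum_d a_{kd}\), independently of the other instances. Let \([y^n]\) denote the coefficient of \(y_1^{n_1}\cdots y_C^{n_C}\), and put

\[
L_k(y)=\sum_{c=1}^C a_{kc}y_c,\qquad
Z=[y^n]\prod_{k=1}^K L_k,\qquad
Z_{kc}=[y^n]\;y_c\prod_{j\ne k}L_j .
\]

The likelihood of the counts is \(Z/\prod_k\sum_c a_{kc}\). The posterior probability that instance \(k\) has label \(c\) is

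\[
W_{kc}=\frac{a_{kc}Z_{kc}}{Z}.
\]

Up to a constant factor, the RC risk of a classifier \(f\) on the bag is

\[
\frac1K\sum_{k,c}W_{kc}\,l(f(X^{(k)}),c).
\]

The integers \(Z\) and \(a_{kc}Z_{kc}\) are at most \(\Delta=(CK^4)^K\), so they have \(O(K\log K)\) bits. *Computing a weight* means returning it as a fraction in lowest terms. We call a bag *flat* if \(n_c=K/C\) and \(|P_{kc}-1/C|\le1/K\) for all \(k,c\).

For two classes, Shukla et al. (2023) compute the likelihood by dynamic programming. Tarlow et al. (2012) obtain all marginals with \(O(K\log^2K)\) arithmetic operations. These operation counts do not include the lengths of the numbers.

### 2.2. Permanents of Low Rank

Repeating column \(c\) of the score matrix \(n_c\) times gives a \(K\times K\) matrix of rank at most \(C\), whose permanent is \(Z\prod_c n_c!\). Barvinok (1996) showed that permanents of fixed rank are computable in polynomial time. Repeated rows or columns are also exploited in boson sampling (Clifford & Clifford, 2020) and profile maximum likelihood (Anari et al., 2020).

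The hardness results of Valiant (1979) and Dell et al. (2014) use matrices of unbounded rank and give no exponent for fixed \(C\). In the other direction, a nonnegative permanent can be approximated within relative error \(\delta\) in time polynomial in the input length and \(1/\delta\) (Jerrum et al., 2004). Our subject is exact and high-precision computation.

### 2.3. Hardness Assumptions

Several customary assumptions can no longer be used. Recent preprints report the refutation of the Exponential Time Hypothesis, and hence of its strong form for clauses of bounded width (see MIT Hardness Group et al., 2026). The Hyperclique Hypothesis has also been refuted (Alman et al., 2026; Chan et al., 2026; Fischer, 2026). For each \(h\), an \(r\)-clique in an \(h\)-uniform hypergraph on \(D\) vertices can be found in time \(O(D^{(1-\varepsilon_h)r})\) for \(r>h\), where \(\varepsilon_h>0\) depends on \(h\).

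We use two weaker statements, either of which suffices.

**Hypothesis 1.** There is no \(\varepsilon>0\) such that satisfiability of CNF formulas with \(v\) variables and at most \(2^{v/\log^2v}\) clauses, of unrestricted width, is decidable in time \(O(2^{(1-\varepsilon)v})\).

**Hypothesis 2.** There is no \(\varepsilon>0\) such that, for every \(h\) and all sufficiently large \(r\), \(r\)-cliques in \(h\)-uniform hypergraphs are detectable in time \(O(D^{(1-\varepsilon)r})\).

Faster algorithms for general CNF formulas are discussed by Pătraşcu & Williams (2010). Savings independent of \(h\) are discussed by Abboud et al. (2018). Both hypotheses are unproved, and we know of no refutation of either.

## 3. Computing the Label Weights

In this section, we state the upper and lower bounds and then describe the hard bags. The proofs are in the appendices.

### 3.1. Upper Bound

The following benchmark combines standard tools, and we claim no novelty for it.

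**Proposition 3.1.** *The integers \(Z\) and \(Z_{kc}\), for all \(k,c\), can be computed with \(\tilde O(K^{C-1})\) additions, subtractions, and multiplications. All weights can be computed in time \(\tilde O(K^C)\).*

### 3.2. Lower Bound

**Theorem 3.2.** *Let \(C\ge2\) and \(\gamma\ge1\). Suppose that \(W_{11}\) can be computed on flat bags in time \(O(K^\gamma)\). Then the following hold.*

*(a) Satisfiability of a CNF formula with \(v\) variables and \(M\ge2\) clauses of any width is decidable in time*

\[
2^{\gamma v/C+O(v/\log v+\log v\log M)}.
\]

*(b) For fixed \(r>h\ge2\), an \(r\)-clique in an \(h\)-uniform hypergraph on \(D\) vertices is detectable in time \(\tilde O\big(D^{\gamma(\lceil r/C\rceil+h)}\big)\).*

If \(\gamma<C\), then (a) contradicts Hypothesis 1 and (b) contradicts Hypothesis 2, in both cases with \(\varepsilon=(1-\gamma/C)/2\). This gives the main conclusion.

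**Corollary 3.3.** *Under either hypothesis, for every \(C\ge2\) and \(\varepsilon>0\), a single weight cannot be computed in time \(O(K^{C-\varepsilon})\), even on flat bags.*

The theorem remains informative if both hypotheses fail. If the formulas of Hypothesis 1 require time \(2^{(\sigma-o(1))v}\) for some \(\sigma>0\), then \(\gamma\ge\sigma C\).

### 3.3. Construction of the Bag

We pass through an intermediate problem. A *linear constraint system* consists of sets \(T_1,\dots,T_C\subseteq[U]\) and \(M\) pairs \((\lambda,B)\). Each pair satisfies \(\lambda\in[U]^C\), \(B\subseteq[U]\), and

\[
\lambda\cdot x\le U\qquad\text{for all }x\in T_1\times\dots\times T_C .
\]

A *solution* is a point \(x\in T_1\times\dots\times T_C\) with \(\lambda\cdot x\notin B\) for every pair. The sets are stored as bit vectors, and the *size* of the system is \(N=(M+1)U\).

Choose an integer \(A\) with \(5CN\le A\le15CN\), and set

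\[
\nu=A-U-2,\qquad K=C\nu,\qquad n=(\nu,\dots,\nu).
\]

Choose also \(\Lambda\in\{K^2,K^2+1,K^2+2\}\). List the following affine functions of \(x_1,\dots,x_{C-1}\):

\[
x_i-\alpha\qquad\big(i<C,\ \ \alpha\in\mathbb Z\setminus T_i,\ \ 0<|\alpha|\le A/2\big),\tag{1}
\]

\[
\sum_{i<C}\lambda_ix_i+\lambda_CA-\alpha\qquad\big((\lambda,B)\text{ a pair},\ \ \alpha\in B\big).\tag{2}
\]

Each listed function \(g=g_0+\sum_{i<C}g_ix_i\) has \(g_0\ne0\). With \(g_C=0\), it contributes one instance with scores

\[
a_c=\Lambda|g_0|+\operatorname{sgn}(g_0)\,g_c\qquad(c\in[C]).\tag{3}
\]

All other instances, including instances 1 and 2, have scores \((1,\dots,1)\).

Modulo a prime \(p>\nu+1\), the coefficient \(Z\) is a sum over points of a finite space, and each instance removes a hyperplane from that sum. If only one point remains up to scaling, the weights of instance 1 give its coordinates.

As a small illustration, take \(n=(2,2)\) and the scores \((1,1),(1,1),(2,3),(3,4)\). Modulo 5, a point with nonzero coordinates and \(y_1+y_2=1\) has \(y_1\in\{2,3,4\}\). The last two instances remove 3 and 4. Correspondingly, \(W_{11}=29/52\equiv2\pmod5\).

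The coordinate \(x_C\) does not occur in (1) or (2). However, \(A\equiv u\) modulo \(A-u\), so reducing modulo a prime \(A-u\) substitutes \(x_C=u\). One exact computation therefore treats about \(U/\log N\) values of \(x_C\) at once. This raises the exponent from \(C-1\) to \(C\).

Several ingredients are classical. Coefficient extraction over a finite field, and its connection with permanents, come from the polynomial method (Alon & Tarsi, 1989; Alon, 1999). Encoding assignments by residues goes back at least to Stockmeyer & Meyer (1973), and Williams (2018) used residues for fine-grained dimension reduction. We also use isolation (Valiant & Vazirani, 1986) and width reduction (Schuler, 2005; Calabro et al., 2006). Sharing a computation among many primes is familiar in number theory (Costa et al., 2014). We have not seen the prime used as a search coordinate in a lower bound.

## 4. Consequences

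**Corollary 4.1.** *Assume either hypothesis, and let \(C\ge2\) and \(\varepsilon>0\).*

1. *The exact bag likelihood, and the exact RC risk of given predicted labels under the zero-one loss, are computable in time \(\tilde O(K^C)\) but not \(O(K^{C-\varepsilon})\).*
2. *The same holds for \(\operatorname{per}(a\,b^{\top})\), given \(K\times C\) integer matrices \(a,b\) with \(O(\log K)\)-bit entries.*
3. *No family of division-free straight-line programs over \(\mathbb Z\) that computes \(Z\) for equal counts can be generated in time \(O(K^{C-1-\varepsilon})\).*
4. *If \(W_{11}\) can be approximated within \(2^{-t}\) in time \(O(K^\alpha t^\beta)\) for all \(t\ge1\), then \(\alpha+\beta\ge C\).*

Item 3 shows that the count \(K^{C-1}\) of Kobayashi et al. has the correct exponent for uniform division-free arithmetic. Item 2 shows that Barvinok's algorithm, implemented with fast multiplication, has the optimal exponent at every rank \(C\ge2\).

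For \(C=2\), the integer \(Z\) is the middle coefficient of \(\prod_k(a_{k1}y+a_{k2})\). Its input length, output length, and arithmetic complexity are all \(\tilde O(K)\). Under either hypothesis it nevertheless requires time \(K^{2-o(1)}\), essentially the time needed to write down every coefficient.

## 5. Conclusion

Under either of two hardness assumptions, one exact RC weight costs as much as the likelihoods of all count vectors, up to a factor \(K^{o(1)}\). The reduction uses \(O(K\log K)\) bits of the weight, so it does not obstruct training with low-precision or sampled weights. It shows that an algorithm with a smaller worst-case exponent must give up exactness.

## A. Proof of Theorem 3.2

We use two standard facts. First, the interval \([D,2D]\) contains \(\Omega(D/\log D)\) primes. Second, the residues of one integer modulo a list of integers can be computed in time nearly linear in the total bit length, by a remainder tree (von zur Gathen & Gerhard, 2013, Chapter 10).

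**Lemma A.1.** *The construction of Section 3.3 gives a flat bag with scores in \([K^4]\) and \(K=O(N)\).*

*Proof.* There are at most \((C-1)A+MU\) listed functions, and

\[
K-(C-1)A-MU=A-(C+M)U-2C\ge4CN-2C\ge2 .
\]

Thus there is room for instances 1 and 2. Moreover, \(10U\le A\le K\le15C^2N\).

Every listed function has \(1\le|g_0|\le UA\le K^2/10\) and \(0\le g_c\le U\le K/10\). The scores (3) therefore lie in \([K^4]\). They have the form \(\Lambda|g_0|(1+\theta_c)\) with \(|\theta_c|\le\theta=1/(10K)\). Hence \(CP_{kc}\) lies between \((1-\theta)/(1+\theta)\) and \((1+\theta)/(1-\theta)\), which gives \(|P_{kc}-1/C|\le1/K\). ∎

**Lemma A.2.** *Let \(\Phi\in\mathbb Z[y_1,\dots,y_C]\) be homogeneous of degree \(C\nu\), let \(n=(\nu,\dots,\nu)\), and let \(p>\nu+1\) be prime. Then*

\[
[y^n]\Phi\equiv(-1)^C\sum_{y\in(\mathbb F_p^\times)^C}\Phi(y)\,(y_1\cdots y_C)^{-\nu}\pmod p .
\]

*Proof.* The sum of \(z^j\) over \(z\in\mathbb F_p^\times\) is \(-1\) if \(p-1\) divides \(j\), and is zero otherwise. A monomial \(y^d\) therefore contributes only if \(d_c\equiv\nu\pmod{p-1}\) for every \(c\). Since \(d_c\ge0\) and \(\nu<p-1\), this implies \(d_c\ge\nu\). The total degree then forces \(d=n\), and this monomial contributes its coefficient. ∎

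**Lemma A.3.** *Let \(u\in T_C\) be such that \(p=A-u\) is prime. Suppose that the system has exactly one solution \(x^*\) with last coordinate \(u\), and that*

\[
\Lambda\not\equiv0,\qquad\Lambda(x_1^*+\dots+x_{C-1}^*)\not\equiv1\pmod p.\tag{4}
\]

*Then \(p\nmid Z\), and \(W_{1i}\equiv\Lambda x_i^*\pmod p\) for every \(i<C\).*

*Proof.* Put \(G=\prod_{k\ge2}L_k\). We first determine the points of \((\mathbb F_p^\times)^C\) at which \(G\ne0\).

Let \(y\) be such a point. Since \(L_2(y)=\sum_cy_c\ne0\), we may rescale \(y\) so that \(\Lambda\sum_cy_c=1\). By (3), the instance made from a function \(g\) then satisfies

\[
L_k(y)=\operatorname{sgn}(g_0)\,g(y_1,\dots,y_{C-1}).\tag{5}
\]

Every nonzero residue has an integer representative \(\alpha\) with \(0<|\alpha|\le p/2\le A/2\). As no function in (1) vanishes, each \(y_i\) with \(i<C\) is represented by some \(x_i\in T_i\).

Because \(A\equiv u\), the functions in (2) take the values \(\lambda\cdot(x_1,\dots,x_{C-1},u)-\alpha\) modulo \(p\). None vanishes, so \((x_1,\dots,x_{C-1},u)\) is a solution and must equal \(x^*\). Thus \(y\) equals

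\[
y^*=\Big(x_1^*,\dots,x_{C-1}^*,\ \Lambda^{-1}-\sum_{i<C}x_i^*\Big).
\]

Conversely, all coordinates of \(y^*\) are nonzero, by \(1\le x_i^*\le U<p\) and (4). At this point:

- each function in (1) is a nonzero integer of absolute value at most \(U+A/2<A-U\le p\);
- each function in (2) is congruent to \(\lambda\cdot x^*-\alpha\), a nonzero integer of absolute value less than \(U\);
- each instance with scores \((1,\dots,1)\) gives the factor \(\Lambda^{-1}\).

By (5), \(G(y^*)\ne0\). Hence, within \((\mathbb F_p^\times)^C\), the polynomial \(G\) is nonzero exactly at the \(p-1\) multiples of \(y^*\).

We have \(p\ge A-U=\nu+2\), so Lemma A.2 applies to \(LG\) for any integer linear form \(L\). Its summand is invariant under rescaling of \(y\). Therefore

\[
[y^n]\,LG\equiv\omega\,L(y^*),\qquad
\omega=(-1)^C(p-1)\,G(y^*)\,(y_1^*\cdots y_C^*)^{-\nu}\not\equiv0 .
\]

Taking \(L=L_1\) gives \(Z\equiv\omega\Lambda^{-1}\). Taking \(L=y_i\) gives \(Z_{1i}\equiv\omega x_i^*\). Since \(a_{1i}=1\), the claim follows. ∎

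**Lemma A.4.** *Under the assumption of Theorem 3.2, solvability of a linear constraint system of size \(N\) is decidable in time \(\tilde O(N^\gamma)\), with no false positives.*

*Proof.* One trial consists of the following steps.

1. For each \(i<C\), draw \(\tau_i\) uniformly from \([\lceil\log_2U\rceil+1]\). Keep each element of \(T_i\) independently with probability \(2^{-\tau_i}\).
2. Draw \(A\) and then \(\Lambda\) uniformly from their ranges, and construct the bag of the thinned system.
3. Compute \(W_{1i}\) for each \(i<C\), by exchanging classes \(1\) and \(i\) and calling the assumed algorithm. Abandon the trial if a returned numerator or denominator exceeds \(\Delta\).
4. For every \(u\in T_C\) such that \(p=A-u\) is prime, compute \(x_i=\Lambda^{-1}W_{1i}\bmod p\) in \(\{0,\dots,p-1\}\). Skip \(u\) if a required inverse does not exist. Accept if \((x_1,\dots,x_{C-1},u)\) is a solution.

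Steps 1 and 2 take time \(\tilde O(N)\). Step 3 takes time \(O(N^\gamma)\), by Lemma A.1. In Step 4, a sieve finds the primes, and remainder trees reduce all numerators and denominators in time \(\tilde O(N)\). There are at most \(U\) candidates, each checked by \(M+C\) table lookups. A trial therefore takes time \(\tilde O(N^\gamma)\), and it accepts only verified solutions.

Suppose that a solution exists, and fix its last coordinate \(u\). Consider only solutions ending in \(u\), and reveal the thinning of \(T_1,\dots,T_{C-1}\) in order. Suppose that the solutions surviving before stage \(i\) have \(s\ge1\) distinct \(i\)th coordinates. If \(\tau_i=\lceil\log_2s\rceil+1\), then exactly one of these values is kept with probability

\[
s2^{-\tau_i}(1-2^{-\tau_i})^{s-1}\ge\frac14\cdot\frac12 .
\]

Thus, with probability \(\Omega(\log^{-(C-1)}N)\), exactly one solution \(x^*\) ending in \(u\) survives.

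Independently, \(A-u\) is uniform on an interval of \(10CN+1\) integers that contains \([5CN,10CN]\). It is therefore prime with probability \(\Omega(1/\log N)\). The three choices of \(\Lambda\) are distinct modulo this prime, and (4) excludes at most two of them. The calls in Step 3 are all correct with probability at least \((2/3)^{C-1}\).

When all these events occur, the returned denominators divide \(Z\), and Lemma A.3 shows that Step 4 finds \(x^*\). A trial thus succeeds with probability \(\Omega(\log^{-C}N)\), and \(O(\log^CN)\) trials suffice. ∎

**Lemma A.5.** *Consider variables \(z_1,\dots,z_m\in\{0,\dots,D-1\}\) and \(M\) constraints, each given by a table on at most \(h\ge1\) variables. Suppose that \([D,2D]\) contains at least \(m\) primes. Then a linear constraint system with \(M\) pairs and*

\[
U=C(2D)^{\lceil m/C\rceil+h}
\]

*can be constructed in time \(\tilde O((M+1)U)\), whose solutions correspond bijectively to the satisfying assignments.*

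*Proof.* Choose distinct primes \(q_1,\dots,q_m\in[D,2D]\). Partition \([m]\) into sets \(I_1,\dots,I_C\) of size at most \(\lceil m/C\rceil\). With empty products equal to 1, put

\[
T_i=\Big\{x_i\in\Big[\prod_{j\in I_i}q_j\Big]:\ x_i\bmod q_j<D\ \text{ for all }j\in I_i\Big\}.
\]

By the Chinese remainder theorem, the rule \(z_j=x_i\bmod q_j\) for \(j\in I_i\) is a bijection between \(T_1\times\dots\times T_C\) and the assignments.

For a constraint on the variables indexed by \(E\), define

\[
\lambda_i=\prod_{j\in E\setminus I_i}q_j .
\]

Then \(\lambda\in[U]^C\), and \(1\le\lambda\cdot x\le U\) on the product of the \(T_i\). If \(j\in E\cap I_i\), then \(q_j\) divides \(\lambda_{i'}\) for every \(i'\ne i\) but does not divide \(\lambda_i\). Consequently,

\[
z_j=\lambda_i^{-1}(\lambda\cdot x)\bmod q_j.\tag{6}
\]

The single integer \(\lambda\cdot x\) thus determines all variables of the constraint. Let \(B\) consist of those \(\alpha\in[U]\) for which (6), with \(\alpha\) in place of \(\lambda\cdot x\), does not give a satisfying tuple. Then the constraint holds if and only if \(\lambda\cdot x\notin B\).

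Since \(m,h=O(\log U)\), each membership bit is computed in time polylogarithmic in \(U\). ∎

We now combine the lemmas.

*Proof of Theorem 3.2(b).* Use \(r\) variables ranging over the vertices. For each set of \(h\) variables, require their values to be distinct and to form an edge. There are \(\binom rh=O(1)\) constraints, and \([D,2D]\) contains \(r\) primes for large \(D\). Lemmas A.5 and A.4 give the stated time. ∎

*Proof of Theorem 3.2(a).* Put

\[
w=\lceil C\log_2(2M+2)\rceil,\qquad\rho=v/\log v+\log v\log M.
\]

First consider a formula with \(v'\le v\) variables and at most \(M\) clauses, each of width at most \(w\). Pack its variables into \(m=\lceil v'/\mu\rceil\) words of \(\mu=\lceil2\log_2v\rceil\) bits, and let \(D=2^\mu\ge v^2\). For large \(v\), the interval \([D,2D]\) contains at least \(m\) primes. Each clause involves at most \(w\) words, so Lemma A.5 gives a system with

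\[
\log_2N\le\log_2\big(C(M+1)\big)+(\mu+1)\Big(\frac{v'}{C\mu}+2+w\Big)=\frac{v'}C+O(\rho).
\]

By Lemma A.4, this formula is decided in time \(2^{\gamma v'/C+O(\rho)}\).

For a general formula, remove repeated literals and tautological clauses, and apply Schuler's branching. While some clause has more than \(w\) literals, select \(w\) of them. In the left branch, replace the clause by their disjunction. In the right branch, set all of them to false and simplify. The formula is satisfiable if and only if one of the branches is.

A path has at most \(M\) left steps, because each permanently removes a wide clause. A leaf reached with \(t\) right steps is determined by the number of left steps preceding each right step. There are thus at most \((M+1)^t\) such leaves. Each has width at most \(w\) and at most \(v-tw\) variables, and is generated in time polynomial in \(M\) and \(v\).

Since \(\gamma\ge1\), we have \((M+1)2^{-\gamma w/C}\le1/2\). The total time is therefore at most

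\[
\sum_{t\ge0}(M+1)^t\,2^{\gamma(v-tw)/C+O(\rho)}\le2^{\gamma v/C+O(\rho)} .
\]

Unsatisfiable leaves are never accepted, and a satisfiable leaf is accepted with probability at least \(2/3\). ∎

## B. Remaining Proofs

### B.1. Proof of Proposition 3.1

Set \(y_C=1\) and multiply the \(L_k\) along a balanced binary tree. At a node with \(d\) leaves, the product has degree at most \(d\) in each variable. The substitution \(y_i=z^{(d+1)^{i-1}}\) turns this step into a univariate multiplication of degree less than \((d+1)^{C-1}\).

Polynomials of degree \(s\) over any commutative ring can be multiplied with \(\tilde O(s)\) ring operations (Cantor & Kaltofen, 1991). Each level of the tree therefore costs \(\tilde O(K^{C-1})\) operations. This gives a division-free program for all coefficients of \(\prod_kL_k\), including \(Z\).

All first partial derivatives of a polynomial can be computed with a constant-factor increase in program length (Baur & Strassen, 1983). Since \(Z_{kc}=\partial Z/\partial a_{kc}\), the first claim follows.

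Now run the program modulo the least power of two exceeding \(\Delta\). Each operation takes time \(\tilde O(K)\), and the outputs are recovered exactly. Reducing the \(KC\) fractions by a fast gcd algorithm (Schönhage, 1971) takes time \(\tilde O(K^2)\). The total is \(\tilde O(K^C)\). ∎

### B.2. Proof of Corollary 4.1

We may assume \(\varepsilon\le1\). For each lower bound, we show that a faster algorithm would contradict Corollary 3.3.

*Item 1.* The upper bounds follow from Proposition 3.1.

The likelihood gives \(Z\) in additional time \(\tilde O(K)\). Applied to the bag with instance 1 removed and \(n_1\) decreased by one, it gives \(Z_{11}\). Two calls therefore give \(W_{11}\).

The zero-one RC risk of predicted labels \(\hat y_1,\dots,\hat y_K\) is \(1-K^{-1}\sum_kW_{k\hat y_k}\). Varying only \(\hat y_1\) gives all differences \(W_{1c}-W_{11}\). Together with \(\sum_cW_{1c}=1\), these determine \(W_{11}\).

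*Item 2.* Write \(Z_n(a)\) for the coefficient \(Z\) with counts \(n\) and scores \(a\). Expanding the permanent gives Barvinok's identity

\[
\operatorname{per}(a\,b^\top)=\sum_{n_1+\dots+n_C=K}Z_n(a)\,Z_n(b)\prod_cn_c! .
\]

There are \(O(K^{C-1})\) terms, each with \(O(K\log K)\) bits. The tree in Section B.1, with a modulus large enough to recover signed coefficients, computes them all in time \(\tilde O(K^C)\).

Conversely, if \(b\) has \(n_c\) rows equal to the \(c\)th unit vector for each \(c\), the permanent is \(Z_n(a)\prod_cn_c!\). The lower bound then follows from item 1.

*Item 3.* A program generated in time \(O(K^{C-1-\varepsilon})\) has at most that many operations. Evaluating it modulo a power of two exceeding \(2\Delta\) takes time \(\tilde O(K^{C-\varepsilon})\). One evaluation gives \(Z\). A second, with \(a_{11}\) increased by one, gives \(Z+Z_{11}\). These determine \(W_{11}\).

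*Item 4.* Take \(t=O(K\log K)\) with \(2^{-t}<1/(2\Delta^2)\). Then \(W_{11}\) is the only fraction with denominator at most \(\Delta\) within \(2^{-t}\) of the approximation. By Legendre's criterion, it is a continued-fraction convergent of the approximation, and it is the last convergent with denominator at most \(\Delta\). It can be recovered in time \(\tilde O(t)\) (Schönhage, 1971). The total time is \(\tilde O(K^{\alpha+\beta}+K)\), so \(\alpha+\beta\ge C\). ∎
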